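# Compressed sensing with deep ReLU priors: Bias & spurious minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The landscape theory of compressed sensing with a random ReLU generative prior, begun by Hand & Voroninski (2018), assumes that the network has no biases. We determine what happens when they are restored. The landscape remains favourable, and gradient descent converges linearly, for a class of biases that includes all non-positive laws and all symmetric unimodal laws. For general biases this is false: a two-layer network can have a spurious minimum near half the true code, together with a trap that gradient descent cannot leave. Recovery is nevertheless possible, by first taking gradient steps on a sphere. If a fixed fraction of each layer is active, the widths and number of measurements required are nearly linear in the latent dimension and polynomial in the depth and in one explicit amplification factor. That factor is bounded for symmetric or non-negative biases of any size, and the dependence of the widths on it cannot be removed.

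## 1. Introduction

Bora, Jalal, Price & Dimakis [1] proposed replacing sparsity in compressed sensing by the assumption that the signal is the output $G(x_\star)$ of a generative network. One observes $y=AG(x_\star)+\xi$ and minimizes the non-convex loss $f(x)=\frac12\|AG(x)-y\|^2$ over the latent space $\mathbb R^k$.

Hand & Voroninski [6] explained why this works for expansive ReLU networks with Gaussian weights. They showed that $f$ has a descent direction everywhere outside small neighbourhoods of $x_\star$ and of one negative multiple of $x_\star$. Huang *et al.* [7] proved that gradient descent recovers $x_\star$ if the iterate is negated whenever that lowers the loss. The expansion hypothesis was weakened by Daskalakis, Rohatgi & Zampetakis [4] and removed by Cocola [2]. Up to logarithms, Cocola needs widths and a number of measurements of order $k$ times a polynomial in the depth $d$. See [3] for Langevin dynamics, [8] for a non-gradient iteration whose requirements are exponential in $d$, and [12] for a survey.

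These landscape theorems concern networks without bias, and Cocola [2] names the absence of biases as a limitation of the theory. The proofs depend on homogeneity: a wide bias free layer multiplies all lengths by the same factor and changes angles by a fixed map. Centred Gaussian biases can be hidden in an extra column of weights, but other biases cannot. This leaves two questions. Does the landscape stay favourable when biases are present? If it does not, can $x_\star$ still be recovered efficiently?

The answer to the first question depends on the biases. If in each layer they are non-positive, or follow a symmetric unimodal law, then all unwanted critical points lie near the segment $[-x_\star,0]$. Plain gradient descent converges linearly from the half space containing $x_\star$ (Theorem 7.3). If negative biases in one layer are followed by positive biases in the next, there can be a spurious minimum near $x_\star/2$. Gradient descent, with or without negations, is then unable to leave the ball of radius $\frac34\|x_\star\|$ (Theorem 8.1).

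The answer to the second question is positive. Whatever the biases, the part of the gradient tangent to a sphere turns $x$ towards $x_\star$. Steps on a sphere, followed by ordinary gradient steps, therefore recover $x_\star$ (Theorem 6.1). For symmetric or non-negative biases of any size, it suffices that the widths and number of measurements exceed $kd^{O(1)}$ times the logarithm of the largest width. This is the same form as Cocola's bias free bound.

*Remarks* 1.1. (1) The weights are still assumed Gaussian, and no attempt is made to optimize exponents.

(2) Theorem 6.1 is quantitative in the depth. The constants in Theorems 7.3 and 8.1 come from compactness. They are independent of $k$ and of the widths, but depend on the depth and on the bias laws.

The paper is arranged as follows. Section 2 describes the model and the parameters attached to the biases. Section 3 treats the integrals for one layer, and Section 4 combines them into a formula for the gradient. Sections 5 and 6 prove the recovery theorem. Section 7 gives the landscape theorem and Section 8 the counterexample. Appendix A contains the concentration argument, and Appendix B shows that the amplification factor is needed.

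## 2. Background on generative priors

### 2.1. The model

Let $\sigma(t)=\max\{t,0\}$. Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. We write $a=a'\pm c$ for $\|a-a'\|\le c$.

Set $n_0=k$. For $1\le\ell\le d$, let $W_\ell$ be an $n_\ell\times n_{\ell-1}$ matrix with $N(0,1)$ entries. Let $A$ be an $m\times n_d$ matrix with $N(0,1/m)$ entries. All these entries are independent. The bias vectors $b_\ell\in\mathbb R^{n_\ell}$ are arbitrary but fixed before the matrices are drawn, and $\nu_\ell$ denotes the empirical law of the entries of $b_\ell$. Define
$$L_\ell(g)=n_\ell^{-1/2}\sigma(W_\ell g+b_\ell),\qquad D_\ell(g)=n_\ell^{-1/2}\,\mathrm{diag}(\mathbf 1_{W_\ell g+b_\ell>0})\,W_\ell .$$
Starting from $G_0(x)=x$ and $J_0=I$, put $G_\ell=L_\ell\circ G_{\ell-1}$ and $J_\ell(x)=D_\ell(G_{\ell-1}(x))J_{\ell-1}(x)$. The network is $G=G_d$. Let $n_-=\min\{n_1,\dots,n_d,m\}$ and $n_+=\max\{2,n_1,\dots,n_d\}$.

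With $y$ and $f$ as in the introduction, we use the gradient computed by back propagation,
$$\nabla f(x)=J_d(x)^TA^T(AG(x)-y).$$
It is the true gradient almost everywhere. Critical points are understood in the sense of Clarke.

Multiplying $x_\star$, $\xi$ and the biases by one positive number only rescales the problem, so we assume $\|x_\star\|=1$. For $x\neq0$ write $r=\|x\|$ and $\hat x=x/r$, and let $\theta$ be the angle between $x$ and $x_\star$.

A *gradient step* of size $\eta$ sends $x$ to $x-\eta\nabla f(x)$. A *spherical step* sends $x$ to $x-\eta(I-\hat x\hat x^T)\nabla f(x)$ and then rescales the result to length $r$.

### 2.2. Parameters attached to the biases

Set $r_0=1$ and define
$$r_\ell^2=\int\mathbb E\,\sigma(r_{\ell-1}Z+b)^2\,d\nu_\ell(b),\qquad p_\ell=\int\Phi(b/r_{\ell-1})\,d\nu_\ell(b),\qquad \chi_\ell=\frac{p_\ell\, r_{\ell-1}^2}{r_\ell^2}.$$
In a wide network, $r_\ell$ is the length of $G_\ell(x_\star)$ and $p_\ell$ is the fraction of active neurons. The number $\chi_\ell$ is the factor by which the layer multiplies small squared angles. It is the quantity that separates order from chaos in Poole *et al.* [10]. Put
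$$\Gamma_\ell=p_1\cdots p_\ell,\qquad \Gamma=\Gamma_d,\qquad X=\max\Big\{1,\ \max_{i\le j}\chi_i\cdots\chi_j\Big\}.$$
We call $X$ the *amplification factor*.

**Examples 2.1.** Let $j(t)=t\,\mathbb E\sigma(Z+t)$, so that $j\ge-1$ and $j(t)+j(-t)=t^2$. Integration by parts gives
$$r_\ell^2/r_{\ell-1}^2=p_\ell+\int j(b/r_{\ell-1})\,d\nu_\ell(b).$$

(1) If each $\nu_\ell$ is symmetric or is supported on $[0,\infty)$, then $p_\ell\ge\frac12$ and $X=1$.

(2) Suppose the biases are drawn independently, from any symmetric law in each layer. The bounded function $\min\{j,1\}$ has non-negative mean under a symmetric law. Apply Hoeffding's inequality conditionally on the earlier layers. Except with probability $2de^{-n_-/(128d^2)}$, every $p_\ell$ is at least $\frac14$ and every integral above is at least $-\frac1{8d}$. Then $\chi_\ell^{-1}\ge1-\frac1{2d}$, and so $X\le2$.

(3) If every bias in layer $\ell$ equals $-r_{\ell-1}$, then $\chi_\ell\approx2.1$ and $X$ grows exponentially with $d$.

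## 3. Bias: the integrals for one layer

Let $\nu$ be a law with finite second moment, let $b\sim\nu$, and let $\omega$ be an independent standard Gaussian row vector. For non-zero vectors $g,g_\star$ at angle $\vartheta$, put
$$u=\omega g+b,\qquad v=\omega g_\star+b,\qquad w=g-g_\star,$$
$$\bar b=b/\|g\|,\qquad \bar b_\star=b/\|g_\star\|,\qquad \kappa=\langle g,g_\star\rangle/\|g\|^2 .$$
Define
$$P=\mathbb P(u>0),\qquad Q=\mathbb P(u>0,\,v>0),\qquad S=\mathbb E\,\bar b\varphi(\bar b),$$
$$R=\|g\|^{-1}\,\mathbb E\big[\varphi(\bar b)\,\sigma\big((1-\kappa)b+\|g_\star\|\sin\vartheta\,Z\big)\big],\qquad B=P-Q-R,$$
where $Z$ is independent of $b$. The argument of $\sigma$ in $R$ has the law of $v$ given $b$ and $u=0$.

These five quantities, and the second moments of $(\sigma(u),\sigma(v))$, are jointly continuous functions of the Gram matrix of $(g,g_\star)$ and of $\nu$. Here laws carry the quadratic Wasserstein metric $\mathcal W_2$. Indeed, each is the $\nu$-integral of a continuous function that grows at most quadratically in $b$, locally uniformly in the Gram matrix.

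For fixed biases, Field [5, §§6, 7, 9] evaluates $\mathbb E\sigma(u)\sigma(v)$, its gradient and $Q$ in terms of Owen's $T$-function. We need only the derivative identities from that computation, which go back to Plackett [9] and Price [11].

**Lemma 3.1.** *For every vector $h$,*
$$\mathbb E\,[(\omega h)\sigma(u)]=P\langle h,g\rangle,\tag{3.1}$$
$$\mathbb E\,[\mathbf 1_{u>0}(\omega h)(\sigma(u)-\sigma(v))]=Q\langle h,w\rangle+B\langle h,g\rangle,\tag{3.2}$$
$$\mathbb E\,[\mathbf 1_{u>0}(\omega h)^2]=P\|h\|^2-S\langle h,\hat g\rangle^2.\tag{3.3}$$
*Moreover $|B|\,\|g\|\le2\|w\|$.*

*Proof.* Fix $b$ and integrate by parts over the half space $u>0$. This gives (3.1), (3.3) and
$$\mathbb E[\mathbf 1_{u>0}(\omega h)\sigma(v)]=Q\langle h,g_\star\rangle+R\langle h,g\rangle,$$
where $S$ and $R$ come from the boundary. Subtracting the last identity from (3.1) gives (3.2). The left side of (3.2) and the first term on the right are each at most $\|h\|\|w\|$ in modulus. Taking $h=g$ gives the final claim. ∎

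**Lemma 3.2.**

1. *The derivative of $\mathbb E\sigma(u)^2$ with respect to $\|g\|^2$ is $P$. For fixed lengths, the derivative of $\mathbb E\sigma(u)\sigma(v)$ with respect to $\langle g,g_\star\rangle$ is $Q$.*
2. *For fixed lengths and $0<\vartheta<\pi$,*
$$\frac{\partial Q}{\partial\vartheta}=-\frac1{2\pi}\,\mathbb E\exp\Big(-\frac{\bar b^2+\bar b_\star^2-2\bar b\,\bar b_\star\cos\vartheta}{2\sin^2\vartheta}\Big).$$
3. *If $\vartheta\le\pi/2$, then $Q\ge P\cdot\mathbb P(v>0)$.*
4. *$P$, $Q$ and $S$ are $1$-Lipschitz in each of $\log\|g\|$, $\log\|g_\star\|$ and $\vartheta$.*

*Proof.* Statement (1) is Price's formula and (2) is Plackett's, averaged over $b$. By (2), $Q$ is at least its value $\mathbb E\,\Phi(\bar b)\Phi(\bar b_\star)$ at $\pi/2$. Both factors increase with $b$, so Chebyshev's association inequality gives (3). Statement (4) follows from (2) and the bounds $|t|\varphi(t)\le1$ and $|t-t^3|\varphi(t)\le1$. ∎

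The next lemma passes to finite width. Let $U_\ell=U_\ell(x,x_\star)$ be the span of $G_\ell(x)$, $G_\ell(x_\star)$ and the columns of $J_\ell(x)$.

**Lemma 3.3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le\frac12$ and $n_-\ge C\varepsilon^{-3}kd\log n_+$. With probability at least $1-e^{-\varepsilon^3n_-/C}$, the estimates below hold for all $x,x_\star,\ell$ and all $g,g_\star,h\in U_{\ell-1}$ with $g,g_\star\ne0$. Here $L=L_\ell$, $D=D_\ell(g)$ and $\nu=\nu_\ell$.*
$$\langle Dh,L(g)\rangle=P\langle h,g\rangle\pm\varepsilon\|h\|(\|g\|+r_\ell),\tag{3.4}$$
$$\langle Dh,L(g)-L(g_\star)\rangle=Q\langle h,w\rangle+B\langle h,g\rangle\pm\varepsilon\|h\|\|w\|,\tag{3.5}$$
$$\|Dh\|^2=P\|h\|^2-S\langle h,\hat g\rangle^2\pm\varepsilon\|h\|^2,\tag{3.6}$$
$$\langle L(g),L(g_\star)\rangle=\mathbb E\sigma(u)\sigma(v)\pm2\varepsilon(\|g\|+\|g_\star\|+r_\ell)^2,\tag{3.7}$$
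$$\|L(g)-L(g_\star)-Dw\|^2\le\big(3(\|w\|/\|g\|)^{1/4}+4\varepsilon\big)\|w\|^2.\tag{3.8}$$
*In addition $\|Dh\|^2\le(1+\varepsilon)\|h\|^2$, also for $g=0$, and*
$$\langle Ah,Ah'\rangle=\langle h,h'\rangle\pm\varepsilon\|h\|\|h'\|\qquad(h,h'\in U_d).\tag{3.9}$$

The proof is in Appendix A. When these estimates hold we call the network, together with $A$, *$\varepsilon$-regular*. In that case
$$\|\nabla f(x)\|\le2^{d+1}(\|x-x_\star\|+\|\xi\|)\quad\text{for all }x.\tag{3.10}$$

## 4. The formula for the gradient in a wide network

Fix laws $\mu=(\mu_1,\dots,\mu_d)$ with finite second moments. A network is *$\varepsilon$-close to $\mu$* if it is $\varepsilon$-regular and $\mathcal W_2(\nu_\ell,\mu_\ell)\le\varepsilon$ for all $\ell$. If the biases are drawn independently from the $\mu_\ell$, this holds with probability tending to one as $n_-/(k\log n_+)\to\infty$.

For $x\ne0$, let $M_0$ be the Gram matrix of $(x,x_\star)$. Given $M_{\ell-1}$, apply Section 3 to a pair with this Gram matrix and to the law $\mu_\ell$. This defines $P_\ell,Q_\ell,R_\ell,B_\ell$, and we let $M_\ell$ be the matrix of second moments of $(\sigma(u),\sigma(v))$. Its diagonal entries are positive. Define
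$$V(x)=\Pi\,(x-x_\star)+\beta x,\qquad \Pi=\prod_\ell Q_\ell,\qquad \beta=\sum_\ell\Big(\prod_{i>\ell}Q_i\Big)B_\ell\Big(\prod_{i<\ell}P_i\Big).\tag{4.1}$$
The coefficients $\Pi$ and $\beta$ are continuous functions of $(r,\theta)$ alone. The compactness arguments below are therefore uniform in $k$.

**Proposition 4.1.** *Given $\mu$, $\varrho>1$ and $\delta>0$, there is $\varepsilon>0$ such that the following holds. If the network is $\varepsilon$-close to $\mu$, $\|\xi\|\le\varepsilon$ and $1/\varrho\le r\le\varrho$, then $\nabla f(x)=V(x)\pm\delta$, and the Gram matrix of $(G(x),G(x_\star))$ is within $\delta$ of $M_d$.*

*Proof.* Let $o(1)$ denote terms that tend to zero with $\varepsilon$, uniformly over such $x$ and such networks. By (3.7), continuity and induction, the Gram matrix of $(G_\ell(x),G_\ell(x_\star))$ is $M_\ell+o(1)$.

For a unit vector $h$, put $a_\ell=\langle J_\ell h,G_\ell(x)\rangle$ and $c_\ell=\langle J_\ell h,G_\ell(x)-G_\ell(x_\star)\rangle$. The vectors $J_\ell h$ are bounded, so (3.4) and (3.5) give
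$$a_\ell=P_\ell a_{\ell-1}+o(1),\qquad c_\ell=Q_\ell c_{\ell-1}+B_\ell a_{\ell-1}+o(1).$$
Hence $c_d=\langle h,V(x)\rangle+o(1)$. By (3.9), $\langle h,\nabla f(x)\rangle=c_d+o(1)$. ∎

*Remark* 4.2. We have $Q_1>0$ whenever $\theta<\pi$. For $\ell\ge2$ the entries of $M_{\ell-1}$ are non-negative, so $Q_\ell>0$ always. Thus $\Pi>0$ off the negative ray, and every zero of $V$ lies on the line $\mathbb Rx_\star$, whatever the biases.

## 5. Estimates near the sphere $\|x\|=\|x_\star\|$

In this section and the next, $p>0$ is a lower bound for the $p_\ell$ and the network is $\varepsilon$-regular. The letter $C$ denotes constants depending only on $p$, and $K$ denotes numbers of the form $(2dX)^C$. Both may change from line to line, but neither depends on $\varepsilon$, $\delta$ or $\eta$. *Small* means at most $1/K$ for a suitable $K$.

Write $g_\ell=G_\ell(x)$, $w_\ell=G_\ell(x)-G_\ell(x_\star)$ and $D_\ell=D_\ell(g_{\ell-1})$. In these two sections, $P_\ell,Q_\ell,B_\ell,S_\ell$ are computed from $\nu_\ell$ and the actual pair $(G_{\ell-1}(x),G_{\ell-1}(x_\star))$. Note that $r_{\ell-1}\le Kr_\ell$ and that
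$$Y_\ell:=\chi_1\cdots\chi_\ell=\Gamma_\ell/r_\ell^2\le X,\qquad Y_0=\Gamma_0=1 .$$

### 5.1. Lengths and Jacobians

**Lemma 5.1.** *Suppose that $\delta$ is small, $\varepsilon\le\delta$ and $|r-1|\le\delta$.*

1. *$\|g_\ell\|=(1\pm K\delta)r_\ell$ and $P_\ell=(1\pm K\delta)p_\ell$.*
2. *Let $z_\ell\in U_\ell$ satisfy $\|z_0\|\le E$ and $\|z_\ell-D_\ell z_{\ell-1}\|\le E\sqrt{\Gamma_\ell}$ for all $\ell$. Then $\|z_\ell\|\le KE\sqrt{\Gamma_\ell}$.*
3. *For a unit vector $h$, $\|J_\ell h\|\le K\sqrt{\Gamma_\ell}$ and $\|J_dh\|\ge\sqrt\Gamma/K$. If $h\perp x$, then $|\langle J_\ell h,g_\ell\rangle|\le K\delta\, r_\ell\sqrt{\Gamma_\ell}$.*
4. *If $\theta\le\pi/2$, then $\|w_\ell\|\le K\sqrt{\Gamma_\ell}\,\|x-x_\star\|$.*

*Proof.* (1) Let $t_\ell=\big|\|g_\ell\|^2/r_\ell^2-1\big|$. While $t_{\ell-1}\le\frac12$, Lemma 3.2(1,4) and (3.7) give
$$t_\ell\le\chi_\ell(1+Ct_{\ell-1})\,t_{\ell-1}+K\varepsilon .$$
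If $Ct_i\le1/d$ for all $i<\ell$, it follows that $t_\ell\le3X(3\delta+dK\varepsilon)$. For small $\delta$ the induction closes. The estimate for $P_\ell$ follows from Lemma 3.2(4).

(2) Put $s_\ell=\|z_\ell\|/\sqrt{\Gamma_\ell}$ and $\alpha_\ell=\langle z_\ell,g_\ell\rangle/(r_\ell\sqrt{\Gamma_\ell})$. By (1), (3.4) and (3.6),
$$\alpha_\ell=(1\pm K\delta)\sqrt{\chi_\ell}\,\alpha_{\ell-1}\pm(K\varepsilon s_{\ell-1}+2E),\qquad s_\ell\le(1+K\delta)s_{\ell-1}+C|\alpha_{\ell-1}|+E.\tag{5.1}$$
Hence $\max|\alpha_\ell|\le K(\varepsilon\max s_\ell+E)$ and $\max s_\ell\le K(\max|\alpha_\ell|+E)$. Since $\varepsilon$ is small, $\max s_\ell\le KE$.

(3) Take $z_\ell=J_\ell h$. The upper bound follows from (2). For this sequence the terms in $E$ are absent from (5.1), so
$$\alpha_\ell=\sqrt{Y_\ell}\,\langle h,\hat x\rangle\pm K\delta .$$
This proves the claim for $h\perp x$.

For the lower bound, let $S_\ell^\circ$ be the value of $S$ for the law $\nu_\ell$ and length $r_{\ell-1}$. By (3.6) and Lemma 3.2(4),
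$$s_d^2=1-\langle h,\hat x\rangle^2\sum_\ell Y_{\ell-1}S_\ell^\circ/p_\ell\pm K\delta.\tag{5.2}$$
With $\bar b=b/r_{\ell-1}$, expanding the square and using (3.1) and (3.3) gives
$$\mathbb E\big[\mathbf 1_{Z+\bar b>0}\,\big((1-\chi_\ell)Z-\chi_\ell\bar b\big)^2\big]=p_\ell(1-\chi_\ell)-S_\ell^\circ .$$
The event $Z+\bar b>0$ has probability $p_\ell$. Given $b$, the variable $Z$ lies within $p_\ell/2$ of any prescribed point with probability at most $p_\ell/2$. So the left side is at least $(1-\chi_\ell)^2p_\ell^3/8$. Since $\sum_\ell Y_{\ell-1}(1-\chi_\ell)=1-Y_d$ and $|1-\chi_\ell|\ge|1-\sqrt{\chi_\ell}|$, we obtain
$$1-\sum_\ell Y_{\ell-1}\frac{S_\ell^\circ}{p_\ell}\ \ge\ Y_d+\frac{p^2}8\sum_\ell\big(\sqrt{Y_{\ell-1}}-\sqrt{Y_\ell}\big)^2\ \ge\ \frac{p^2}{8(d+1)}.$$
The last step is the Cauchy–Schwarz inequality for $d+1$ numbers with sum $1$. By (5.2), $s_d^2\ge p^2/(8(d+1))-K\delta$.

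(4) Join $x_\star$ to $\hat x$ by a great circle and continue radially to $x$. This path has length at most $C\|x-x_\star\|$. By (3), with $2\delta$ in place of $\delta$, the map $G_\ell$ is locally $K\sqrt{\Gamma_\ell}$-Lipschitz along it. ∎

### 5.2. A neighbourhood of $x_\star$

**Proposition 5.2.** *There is $\delta_0\ge1/K$ such that the following holds if $\varepsilon\le\delta_0$. For $\xi=0$ and $\|x-x_\star\|\le\delta_0$,*
$$\langle\nabla f(x),x-x_\star\rangle\ge\Gamma\|x-x_\star\|^2/K,\qquad\|\nabla f(x)\|\le K\Gamma\|x-x_\star\|.\tag{5.3}$$
*If $\eta\Gamma$ and $\|\xi\|/\sqrt\Gamma$ are small, then gradient steps started in this ball remain in it and satisfy*
$$\|x_t-x_\star\|\le e^{-t\eta\Gamma/K}+K\|\xi\|/\sqrt\Gamma.\tag{5.4}$$

*Proof.* Let $\delta$ be small, $\varepsilon\le\delta$ and $\|x-x_\star\|\le\delta$. Put $z_\ell=w_\ell-J_\ell(x-x_\star)$. Then $z_0=0$ and $z_\ell-D_\ell z_{\ell-1}=w_\ell-D_\ell w_{\ell-1}$. Lemma 5.1(1,4) gives $\|w_\ell\|/\|g_\ell\|\le K\delta$. By (3.8) and Lemma 5.1(2),
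$$\|z_d\|\le K\delta^{1/8}\sqrt\Gamma\,\|x-x_\star\|.$$
For $\xi=0$ we have $\langle\nabla f(x),h\rangle=\langle AJ_dh,Aw_d\rangle$. So (3.9) and Lemma 5.1(3) give (5.3) once $\delta=\delta_0$ is small enough.

By (5.3), a noiseless step with $\eta\Gamma$ small multiplies $\|x-x_\star\|$ by at most $1-\eta\Gamma/K$. Noise changes the step by $\eta\|J_d^TA^T\xi\|\le\eta K\sqrt\Gamma\|\xi\|$. Invariance of the ball and (5.4) follow by induction. ∎

### 5.3. The tangential gradient

Let $Q_\ell^\circ(\vartheta)$ and $r_\ell^2F_\ell(\cos\vartheta)$ be the values of $Q$ and $\mathbb E\sigma(u)\sigma(v)$ for the law $\nu_\ell$ and two vectors of length $r_{\ell-1}$ at angle $\vartheta$. Then $F_\ell\ge0$ and $F_\ell(1)=1$. By Lemma 3.2(1),
$$F_\ell'(\cos\vartheta)=\chi_\ell\,Q^\circ_\ell(\vartheta)/p_\ell\le\chi_\ell.\tag{5.5}$$

The tangential gradient is proportional to a product of $d$ factors $Q_\ell$, each of which can be smaller than $p_\ell$ by a constant factor. The next lemma shows that the total loss is only polynomial. The reason is that a layer which loses much also shrinks the angle, and later layers then lose less.

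**Lemma 5.3.** *Let $\theta_0\in[0,\pi/2]$ and define $\theta_\ell\in[0,\pi/2]$ by $\cos\theta_\ell=F_\ell(\cos\theta_{\ell-1})$. Then $\prod_\ell Q_\ell^\circ(\theta_{\ell-1})\ge\Gamma/K$.*

*Proof.* By Lemma 3.2(2),
$$\phi_\ell(\vartheta):=1-\frac{Q^\circ_\ell(\vartheta)}{p_\ell}=\frac1{2\pi p_\ell}\int_0^\vartheta\mathbb E\exp\Big(-\frac{b^2}{r_{\ell-1}^2(1+\cos t)}\Big)\,dt .$$
The integrand decreases in $t$ and is at most $1$. So $\phi_\ell$ is concave and $\phi_\ell(\vartheta)\le C\vartheta$.

Put $a_\ell=\phi_\ell(\theta_{\ell-1})$ and $\Sigma_\ell=a_1+\dots+a_\ell$. On $[0,\theta_{\ell-1}]$ the graph of $\phi_\ell$ lies above its chord and $\sin t$ is increasing. Hence by (5.5),
$$1-\cos\theta_\ell=\chi_\ell\int_0^{\theta_{\ell-1}}(1-\phi_\ell(t))\sin t\,dt\le\chi_\ell\Big(1-\frac{a_\ell}2\Big)(1-\cos\theta_{\ell-1}).$$
It follows that $1-\cos\theta_\ell\le Xe^{-\Sigma_\ell/2}$, and so $a_{\ell+1}\le C\sqrt X\,e^{-\Sigma_\ell/4}$.

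Once $\Sigma_\ell$ exceeds $4\log(Cd\sqrt X)$, all later increments are at most $1/d$. Since every increment is at most $1$, we get $\Sigma_d\le4\log(Cd\sqrt X)+2$. By Lemma 3.2(3), $1-a_\ell\ge p$, so $1-a_\ell\ge e^{-a_\ell/p}$. The product is therefore at least $\Gamma e^{-\Sigma_d/p}\ge\Gamma/K$. ∎

**Proposition 5.4.** *Suppose that $\varepsilon$ is small, $|r-1|\le\varepsilon$, $\theta\le\pi/2$ and $\|\xi\|\le\varepsilon\sqrt\Gamma$. Then*
$$(I-\hat x\hat x^T)\nabla f(x)=-\Pi\,(x_\star-\cos\theta\,\hat x)\pm K\varepsilon\Gamma,$$
*where $\Pi=\prod_\ell Q_\ell$ satisfies $\Gamma/K\le\Pi\le3\Gamma$.*

*Proof.* Apply Lemma 5.1 with $\delta=\varepsilon$. Let $h\perp x$ be a unit vector. By Lemma 3.1 and Lemma 5.1(3,4), $|B_\ell\langle J_{\ell-1}h,g_{\ell-1}\rangle|\le K\varepsilon\Gamma_\ell$. So (3.5) gives
$$\langle J_\ell h,w_\ell\rangle=Q_\ell\langle J_{\ell-1}h,w_{\ell-1}\rangle\pm K\varepsilon\Gamma_\ell .$$
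Since $Q_\ell\le P_\ell\le(1+\frac1d)p_\ell$, we get $\Pi\le3\Gamma$ and $\langle J_dh,w_d\rangle=-\Pi\langle h,x_\star\rangle\pm K\varepsilon\Gamma$. By (3.9), the matrix $A$ and the noise contribute at most a further $K\varepsilon\Gamma$.

It remains to bound $\Pi$ below. Let $\theta_\ell'$ be the angle between $G_\ell(x)$ and $G_\ell(x_\star)$. Rescaling $g_{\ell-1}$ to length $r_{\ell-1}$ changes $\sigma(u)$ by at most $K\varepsilon r_\ell$ in $L^2$, and similarly for $\sigma(v)$. Thus (3.7) and Lemma 5.1(1) give
$$\cos\theta'_\ell=F_\ell(\cos\theta'_{\ell-1})\pm K\varepsilon.$$
Let $\theta_\ell$ be as in Lemma 5.3, with $\theta_0=\theta$. By (5.5), $|\cos\theta_\ell'-\cos\theta_\ell|\le K\varepsilon$, and so $|\theta'_\ell-\theta_\ell|\le K\sqrt\varepsilon$. Lemma 3.2(3,4) gives $Q_\ell=(1\pm K\sqrt\varepsilon)\,Q^\circ_\ell(\theta_{\ell-1})$. Now apply Lemma 5.3. ∎

## 6. Recovery with arbitrary biases

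**Theorem 6.1.** *For each $p>0$ there is a constant $C$ such that the following holds with $K=(2dX)^C$. Let the biases be arbitrary, subject to $p_\ell\ge p$ for all $\ell$, and suppose that*
$$n_1,\dots,n_d,\ m\ \ge\ K\,k\log n_+ .$$
*Then with probability at least $1-e^{-n_-/K}$, the next statement holds for all unit vectors $x_\star$ and all $\xi$ with $\|\xi\|\le\sqrt\Gamma/K$.*

*Let $\eta\le1/(K\Gamma)$. Start at any $x$ with $|\,\|x\|-1|\le1/K$ and $\langle x,x_\star\rangle\ge0$. Take at least $K/(\eta\Gamma)$ spherical steps and then $t$ gradient steps. The result $x_t$ satisfies*
$$\|x_t-x_\star\|\le e^{-t\eta\Gamma/K}+K\|\xi\|/\sqrt\Gamma,\qquad\|G(x_t)-G(x_\star)\|\le K\sqrt\Gamma\,\|x_t-x_\star\|.$$

*Proof.* Suppose that the hypotheses of Proposition 5.4 hold and that $\eta\Gamma$ is small. Put $a=\eta\Pi/r\le1$. Without the error term, a spherical step decreases $\theta$ by $\arctan(a\sin\theta)$, which lies between $a\theta/2$ and $\theta$. Radial projection from a tangent plane onto the sphere does not increase distances. So with the error term the new angle is at most
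$$(1-\eta\Gamma/K)\,\theta+K\varepsilon\,\eta\Gamma .$$
For small $\varepsilon$ the angle stays in $[0,\pi/2]$, and after $T$ steps it is at most $2e^{-T\eta\Gamma/K}+K\varepsilon$. Hence $\|x-x_\star\|\le\theta+\varepsilon\le\delta_0$ if $\varepsilon$ is small enough and $T\ge K/(\eta\Gamma)$. Proposition 5.2 and Lemma 5.1(4) now give both estimates.

Finally, fix $\varepsilon=(2dX)^{-C}$ small enough for the argument above. Take the $K$ of the theorem larger than $1/\varepsilon$ and than all the earlier ones, and large enough that Lemma 3.3 gives $\varepsilon$-regularity with the stated probability. ∎

*Remarks* 6.2. (1) In Examples 2.1(1,2) we may take $p=\frac14$ and $K=(2d)^{O(1)}$, with no dependence on the size of the biases. With $\eta\Gamma=1/K$ and no noise, accuracy $\delta$ then takes $(2d)^{O(1)}\log(2/\delta)$ gradient evaluations.

(2) No prior knowledge of $x_\star$ is needed beyond bounds $1/\varrho\le\|x_\star\|\le\varrho$. Try a geometric grid of radii with ratio $1+1/K$, both signs of a fixed direction, and the powers of $2$ in $[p^d/2,1]$ as guesses for $\Gamma$. One of these $O(Kd\log2\varrho)$ runs satisfies the hypotheses of the theorem; let $x_t$ be its output. By (3.9), the output $x'$ with least loss satisfies
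$$\|G(x')-G(x_\star)\|\le2\|G(x_t)-G(x_\star)\|+3\|\xi\|.$$

(3) The widths must in general grow like a power of $X$. See Appendix B.

## 7. Biases for which the landscape is favourable

We return to the notation of Section 4. By Remark 4.2, the landscape is decided by the sign of $\beta$ on the line $\mathbb Rx_\star$.

**Definition 7.1.** A law on $\mathbb R$ is *left centred* if it is a mixture of uniform laws on intervals with non-positive midpoints. Intervals of length zero are allowed.

Every law on $(-\infty,0]$ is left centred. So is every unimodal law that is symmetric about a non-positive point. This covers Gaussian, uniform and Laplace biases of non-positive mean.

**Lemma 7.2.** *In the setting of Section 3, suppose that $\nu$ is left centred. Then $B\le0$ if $\langle g,g_\star-g\rangle\ge0$, and $B\ge0$ if $\|g\|\ge\|g_\star\|$.*

*Proof.* By continuity we may assume that $g$ and $g_\star$ are linearly independent. Indeed, we can add a small orthogonal vector to $g_\star$ in the first case and to $g$ in the second.

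The variable $\zeta=v-u$ is a centred Gaussian that does not involve $b$. Write
$$u=\gamma\zeta+(\zeta'+b),\qquad\gamma=\langle g,g_\star-g\rangle/\|w\|^2,$$
where $\zeta'$ is a non-degenerate centred Gaussian independent of $\zeta$ and $b$. The density $\psi$ of $\zeta'+b$ is a mixture of unimodal densities, each symmetric about some $c\le0$. If $|s|\le s'$, then $|s-c|\le s'-c$. Hence
$$\psi(s)\ge\psi(s')\quad\text{whenever }|s|\le s'.\tag{7.1}$$

Given $\zeta$, the variable $u$ has density $\psi(\,\cdot-\gamma\zeta)$. Now $P-Q=\mathbb P(0<u\le-\zeta)$. Also $R=\mathbb E[\sigma(\zeta)\psi(-\gamma\zeta)]$, because $v=\zeta$ when $u=0$. Replacing $\zeta$ by $-\zeta$ in the first expression gives
$$B=\mathbb E\Big[\mathbf 1_{\zeta>0}\int_0^\zeta\big(\psi(s+\gamma\zeta)-\psi(-\gamma\zeta)\big)\,ds\Big].$$
In the first case $\gamma\ge0$, so $|\gamma\zeta|\le s+\gamma\zeta$ and the integrand is non-positive by (7.1). In the second case
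$$\gamma+\tfrac12=\frac{\|g_\star\|^2-\|g\|^2}{2\|w\|^2}\le0,$$
so $|s+\gamma\zeta|\le-\gamma\zeta$ and the integrand is non-negative. ∎

Both hypotheses of the lemma pass from one layer to the next. The second does so by Lemma 3.2(1). For the first, convexity of $\sigma$ and (3.1) give
$$\mathbb E\,\sigma(u)(\sigma(v)-\sigma(u))\ge\mathbb E\,\sigma(u)(v-u)=P\langle g,g_\star-g\rangle .$$
Therefore, if all the $\mu_\ell$ are left centred,
$$\text{every }B_\ell\le0\ \text{ if }r\le\cos\theta,\qquad\text{every }B_\ell\ge0\ \text{ if }r\ge1.\tag{7.2}$$
By (4.1), the same inequalities hold for $\beta$.

**Theorem 7.3.** *Let $\mu_1,\dots,\mu_d$ be left centred, with finite second moments, and let $\varrho>1$. There are positive $\varepsilon,\eta_0,C$, depending only on $\mu$ and $\varrho$, such that every network that is $\varepsilon$-close to $\mu$ has the following properties.*

1. *If $\xi=0$, then $x_\star$ is the only critical point of $f$ in the ball $\|x\|\le\varrho$ whose distance from the segment $[-x_\star,0]$ is at least $1/\varrho$.*
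2. *Let $\|\xi\|\le\varepsilon$ and $\eta\le\eta_0$. Gradient steps from any $x_0$ with $1/\varrho\le\|x_0\|\le\varrho$ and $\langle x_0,x_\star\rangle\ge0$ satisfy*
$$\|x_t-x_\star\|\le Ce^{-\eta t/C}+C\|\xi\|.$$

*Proof.* For small $\varepsilon$, the numbers $r_\ell,p_\ell,\chi_\ell$ are close to those defined by $\mu$. So Proposition 5.2 applies, with $\delta_0$ and all constants depending only on $\mu$.

(1) By Remark 4.2, a zero of $V$ has the form $x=cx_\star$, and there
$$V(x)=(\Pi(c-1)+\beta c)\,x_\star .$$
By (7.2) the coefficient is negative for $0<c<1$ and positive for $c>1$. For $c\le-1$ it is negative provided that $\Pi>0$ or $\beta>0$. If $\Pi=0$ there, then $Q_1=0$, so $\mu_1$ has no mass on $(0,\infty)$. In that case $R_1=0$ and $B_1=P_1>0$, so $\beta>0$.

Thus $\|V\|$ is bounded below on the part of the region in (1) that lies outside the ball of radius $\delta_0/2$ about $x_\star$. By Proposition 4.1, all gradients of $f$ near such a point $x$ have inner product with $V(x)$ bounded below by a positive number. So $x$ is not critical. Inside the ball use (5.3).

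(2) Let $H=\{x\ne0:\theta\le\pi/2\}$. Let $1/\Lambda$ be the product over the layers of $\mathbb P(v>0)$, which does not depend on $x$. Since $B_\ell\le P_\ell-Q_\ell$, the sum in (4.1) is bounded by a telescoping sum. Together with Lemma 3.2(3), this gives
$$\Pi+\beta\le\prod_\ell P_\ell\le\Lambda\Pi\quad\text{on }H .$$
Define $\Psi(x)=2\Lambda(1-\cos\theta)+r+1/r$. Then
$$\langle V,\nabla\Psi\rangle=\frac{2\Lambda\Pi\sin^2\theta}r+\Big(1-\frac1{r^2}\Big)\big(\Pi(r-\cos\theta)+\beta r\big).$$

Suppose $r\ge1$ or $r\le\cos\theta$. By (7.2) both terms are non-negative, and on $H$ they vanish together only at $x_\star$. Suppose instead that $0\le\cos\theta<r<1$. Then $r^{-2}-1\le r^{-2}\sin^2\theta$ and the last factor is at most $\Lambda\Pi r$. So the sum is at least $\Lambda\Pi\sin^2\theta/r>0$. We have shown that $\langle V,\nabla\Psi\rangle>0$ on $H\smallsetminus\{x_\star\}$.

Choose $\Psi_0$ so that the compact set $\Omega=\{x\in H:\Psi(x)\le\Psi_0\}$ contains all allowed starting points. On $\Omega$ the coefficient $\Pi$ is bounded below. Off the $\delta_0$-ball about $x_\star$ we also have $\langle V,\nabla\Psi\rangle\ge c_0>0$.

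By Proposition 4.1 we can arrange that $\nabla f=V\pm\delta$ on $\Omega$, with $\delta$ as small as we please. For small $\delta$ and $\eta$, a gradient step $x\mapsto x^+$ from a point of $\Omega$ outside the ball satisfies
$$\Psi(x^+)\le\Psi(x)-\tfrac12c_0\eta,\qquad\langle x^+,x_\star\rangle\ge(1-\eta(\Pi+\beta))\langle x,x_\star\rangle+\eta(\Pi-\delta)\ge0 .$$
So the iterates remain in $\Omega$ until they enter the ball, which takes at most $C/\eta$ steps. From then on (5.4) applies. ∎

## 8. A family of spurious minima in biased ReLU networks

With one layer, (3.2) shows that $\langle V(x),x-x_\star\rangle>0$ whenever $x\ne x_\star$ and $\theta<\pi$, for any biases. With two layers this fails.

**Theorem 8.1.** *Let $0<\delta\le\frac18$. There are a law $\mu_1$ with two non-positive atoms, a law $\mu_2$ with one positive atom, and $\varepsilon,\eta_0>0$, such that the following holds for $\xi=0$ and every two-layer network that is $\varepsilon$-close to $(\mu_1,\mu_2)$.*

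1. *The loss has a local minimum $x$ within distance $\delta$ of $x_\star/2$, at which $\|G(x)-G(x_\star)\|\ge\frac12\|G(x_\star)\|>0$.*
2. *For $\eta\le\eta_0$, no sequence of gradient steps and negations that starts in the ball $\|x\|\le\frac34$ ever leaves it.*

*Proof.* For large $\tau$ put $\lambda=e^{-3\tau^2/4}$ and $b_0=e^{-5\tau^2/16}$. Let $\mu_1$ have mass $\lambda$ at $0$ and mass $1-\lambda$ at $-\tau$. Let $\mu_2$ be the point mass at $b_0$. All limits below are as $\tau\to\infty$ and are uniform for $\frac14\le r\le\frac34$.

*The first layer.* Let $q$ and $q_\star$ be the diagonal entries of $M_1$. Since $\tau/r\ge4\tau/3$, the atom at $-\tau$ contributes $O(\tau e^{-8\tau^2/9})=o(\lambda)$ to each of $P_1,Q_1,R_1,q$. Therefore
$$\frac{P_1}\lambda\to\frac12,\qquad\frac{Q_1}\lambda\to\frac{\pi-\theta}{2\pi},\qquad\frac{R_1}\lambda\to\frac{\sin\theta}{2\pi r},\qquad\frac q\lambda\to\frac{r^2}2 .$$
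At $x_\star$ it is the atom at $-\tau$ that dominates, and $q_\star=e^{-\tau^2/2+o(\tau^2)}$.

*The second layer.* For large $\tau$ we have $b_0/\sqrt q\ge e^{\tau^2/16}$, while $b_0/\sqrt{q_\star}\to0$. Hence $P_2\to1$ and $Q_2\to\frac12$. In $R_2$ the factor $\varphi(b_0/\sqrt q)$ is doubly exponentially small and the other factors are at most $e^{O(\tau^2)}$. So $R_2\to0$.

*The field.* By (4.1), $V=\big((P_2-R_2)P_1-Q_2R_1\big)x-Q_1Q_2\,x_\star$. Consequently
$$\frac2\lambda V(x)\to V_\infty(x):=x-\frac{\sin\theta}{2\pi}\,\hat x-\frac{\pi-\theta}{2\pi}\,x_\star .$$
By (3.2), $V_\infty$ is twice the field of a single bias free layer with target $x_\star/2$. In particular,
$$\langle V_\infty(x),x-\tfrac12x_\star\rangle=2\,\mathbb E\big[\mathbf 1_{\omega x>0}\ \omega(x-\tfrac12x_\star)\,\big(\sigma(\omega x)-\sigma(\tfrac12\omega x_\star)\big)\big]>0$$
on the sphere $\|x-\frac12x_\star\|=\delta$. Since $\sin\theta+(\pi-\theta)\cos\theta\le\pi$, we also have $\langle V_\infty(x),\hat x\rangle\ge r-\frac12$.

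Fix $\tau$ large and then $\varepsilon$ small. By Proposition 4.1 there is $c_0>0$, depending only on $\delta$ and $\tau$, such that
$$\langle\nabla f(x),x-\tfrac12x_\star\rangle\ge c_0\ \text{ near that sphere},\qquad\langle\nabla f(x),x\rangle\ge c_0\ \text{ for }\tfrac58\le r\le\tfrac34 .$$

By the first inequality, the minimum of $f$ on the closed $\delta$-ball about $x_\star/2$ is attained in the interior. The first diagonal entry of $M_2$ is at most $q+b_0^2=o(q_\star)$, and the second is at least $q_\star/2$. By Proposition 4.1, $\|G(x)\|\le\frac12\|G(x_\star)\|$ on that ball. This proves (1).

By the second inequality and (3.10), a small gradient step does not increase $r$ when $\frac58\le r\le\frac34$. By (3.10), it moves a point with $r\le\frac58$ by less than $\frac18$. Negation preserves $r$. This proves (2). ∎

*Remarks* 8.2. (1) The mechanism is as follows. Most of the first layer's response to $x_\star$ comes from neurons that are silent at $x$. That response switches off half of the second layer, essentially at random. The part of the signal that $x$ can detect therefore appears at half its true strength.

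(2) The law $\mu_1$ is left centred, so a single layer that violates Definition 7.1 is enough to destroy Theorem 7.3. Theorem 6.1 still applies to these networks when they are wide enough.

(3) We do not know whether Theorem 7.3 holds when the biases in all layers are non-negative. Recovery in that case is covered by Theorem 6.1.

## Appendix A. Proof of Lemma 3.3

The estimate (A.1) below is a version with bias of the weight distribution condition of [6]. Following [2], it is required only on subspaces generated by the earlier layers, and these are counted as in [1]. Here $C$ and $c$ are absolute positive constants.

By Sauer's lemma, $n$ affine functions on $\mathbb R^j$ have at most $(n+1)^{j+1}$ patterns of positivity. Applying this layer by layer shows that the network has at most $n_+^{Ckd}$ activation patterns. On each pattern, every $G_\ell$ is a fixed affine map with linear part $J_\ell$. So, conditionally on $W_1,\dots,W_{\ell-1}$, every $U_{\ell-1}(x,x_\star)$ lies in one of $n_+^{Ckd}$ fixed subspaces of dimension at most $2k+2$.

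Fix one such subspace $U$. Write $n=n_\ell$, and let $\omega_i$ and $b_i$ be the weights and bias of neuron $i$. We claim that, except with probability $e^{Ck-c\varepsilon^3n}$, all $g,g',h,h'\in U$ satisfy
$$\frac1n\sum_i\mathbf 1_{\omega_ig+b_i>0}\mathbf 1_{\omega_ig'+b_i>0}(\omega_ih)(\omega_ih')=\mathbb E\big[\mathbf 1_{\omega g+b>0}\mathbf 1_{\omega g'+b>0}(\omega h)(\omega h')\big]\pm\varepsilon\|h\|\|h'\|,\tag{A.1}$$
$$\Big|\frac1n\sum_i\sigma(b_i)\,\omega_ih\Big|\le\varepsilon r_\ell\|h\|.\tag{A.2}$$

The error in (A.1) is a symmetric bilinear form in $(h,h')$. It suffices to bound it by $\varepsilon/2$ for $h=h'$ in a $\frac14$-net of the unit sphere of $U$, and there is such a net with at most $9^{2k+2}$ points. Fix $h$ in the net, and split $(\omega_ih)^2$ into its truncation at $T=C\log(2/\varepsilon)$ and the excess.

The excess has mean at most $\varepsilon/16$. By Bernstein's inequality, its empirical mean is at most $\varepsilon/8$ except with probability $e^{-c\varepsilon^2n}$.

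For the truncated part, the vector of indicators takes at most $n_+^{Ck}$ values as $g,g'$ vary. Symmetrization and Massart's finite class lemma bound the expected supremum of the error by $CT\sqrt{k\log n_+/n}\le\varepsilon/8$. By the bounded differences inequality, the supremum exceeds $\varepsilon/4$ with probability at most $e^{-c\varepsilon^2n/T^2}$. Since $T^2\le C/\varepsilon$, this proves (A.1).

By Jensen's inequality, $\int\sigma(b)^2d\nu_\ell\le r_\ell^2$. So the projection of $\frac1n\sum_i\sigma(b_i)\omega_i$ on $U$ is a centred Gaussian with covariance at most $(r_\ell^2/n)I$. This gives (A.2). The estimate (3.9) on a fixed subspace is the usual bound on the singular values of a Gaussian matrix. A union bound over subspaces and layers gives the probability stated in the lemma.

It remains to deduce (3.4)–(3.8). We use Lemma 3.1 and the identity
$$\sigma(s)-\sigma(s')=(s-s')\int_0^1\mathbf 1_{s'+t(s-s')>0}\,dt.\tag{A.3}$$

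The estimate (3.6) and the bound on $\|Dh\|$ are cases of (A.1). Combining (A.1) with (A.3) gives (3.5), and also
$$\|L(g)-L(g_\star)\|^2=\mathbb E(\sigma(u)-\sigma(v))^2\pm\varepsilon\|w\|^2 .$$

The left side of (3.4) is $\frac1n\sum_i(\omega_ih)\sigma(\omega_ig+b_i)$. Apply (A.3) with $s'=b_i$, and then (A.1) and (A.2), to obtain (3.4). Integrating (3.4) along the segment from $0$ to $g$, with $h=g$, gives
$$\|L(g)\|^2=\mathbb E\sigma(u)^2\pm2\varepsilon\|g\|(\|g\|+r_\ell).$$
Now (3.7) follows by polarization.

Finally, let $I=\mathbf 1_{u>0}+\mathbf 1_{v>0}-2\cdot\mathbf 1_{u>0}\mathbf 1_{v>0}$ indicate a change of sign. Pointwise,
$$|\sigma(u)-\sigma(v)-\mathbf 1_{u>0}(u-v)|\le I\,|\omega w|.$$
For every $s>0$ we have $\mathbb EI\le\mathbb P(|u|\le s)+\mathbb P(|\omega w|>s)\le s/\|g\|+\|w\|/s$. So $\mathbb EI\le2\sqrt{\|w\|/\|g\|}$. The Cauchy–Schwarz inequality and (A.1) give (3.8). ∎

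## Appendix B. The dependence on the amplification factor

Take the biases of Examples 2.1(3) and let all widths equal $n$. Then $p_\ell=\Phi(-1)$ and $X=\chi^d$ for a constant $\chi>1$.

**Proposition B.1.** *There are absolute constants $c,C>0$ such that, if $n\ge C$ and $d\ge C\log n$, then with probability at least $c$ the map $G$ is constant on a neighbourhood of a given unit vector $x_\star$.*

Thus, when $n$ is below a fixed power of $X$, there is a constant probability that $G(x_\star)$ does not determine $x_\star$.

*Proof.* Put $q_\ell=\|G_\ell(x_\star)\|^2/r_\ell^2$. Given $q_\ell=q$, the next value is the mean of $n$ independent copies of
$$\sigma(\sqrt qZ-1)^2/\,\mathbb E\sigma(Z-1)^2 .$$
Its variance is at most $C/n$ for $q\le1$. By Lemma 3.2(1), its expectation $N(q)$ is increasing and strictly convex, with $N(0)=0$ and $N(1)=1$. So there is $a>1$ such that
$$N(1-t)\le1-a^2t\quad(0\le t\le\tfrac12),\qquad N(q)\le q/a\quad(0\le q\le\tfrac34).$$

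Let $t_\ell=Ma^{\ell-1}/\sqrt n$, where $M$ is a large constant. By the central limit theorem, $q_1\le1-t_1$ with probability bounded below. Suppose $q_\ell\le1-t_\ell$ and $t_\ell\le\frac12$. By Chebyshev's inequality, $q_{\ell+1}\le1-t_{\ell+1}$ except with probability $CM^{-2}a^{-2\ell}$. For large $M$ these probabilities sum to at most $\frac12$. Hence, with probability bounded below, $q_\ell\le\frac12$ at a fixed layer $\ell=O(\log n)$.

From there, $a^jq_{\ell+j}$ is a non-negative supermartingale if it is stopped on exceeding $\frac34$. By the maximal inequality, it never exceeds $\frac34$ with probability at least $\frac13$. After $O(\log n)$ further layers we then have $q\le n^{-2}$. With probability at least $1-1/n$, all pre-activations in the next layer are strictly negative. That layer then vanishes near $x_\star$. ∎
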